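\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\overline{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ED}{\mathbb{E}_{\mathcal{D}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Characterization of the Nonadaptive Replication Allocations for Which a Lipschitz Lower Confidence Bound Is Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keslin studies the consistency of a lower confidence bound for a Lipschitz constant when all $k$ design points receive nearly the same number of replications. We give a necessary and sufficient condition for the bound to be consistent at every Lipschitz mean. We assume normal outputs, an i.i.d.\ design with full support on a separable metric space without isolated points, and a nonadaptive allocation of at least three replications per point. Extra replications can destroy consistency. A limit $L_k$ on the difference between replication counts guarantees consistency on every compact space only if $L_k$ is bounded. For the uniform design on $[0,1]^m$, with variances bounded away from zero and infinity, it does so exactly when $L_k=o(k^{2/m})$. Replacing the factor $\sqrt n$ in the discrepancy by $w(n)$ gives consistency under all allocations exactly when $\inf w>0$ and $w(n)=o(\sqrt n)$.
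\end{abstract}

\section{Unequal Replication Overview}
A stochastic simulation run at a covariate $x$ in a metric space $(\X,s)$ returns a $N(\mu(x),\sigma^2(x))$ output. The mean $\mu$ is Lipschitz, and $\lambda^\star$ is its smallest Lipschitz constant. A design $\mathcal{D}_k=(X_1,\ldots,X_k)$ is drawn independently from a distribution $\pi$, and $X_i$ receives $n_i=n(k,X_i)$ replications, with sample mean $\hat\mu_i$ and sample standard deviation $\hat\sigma_i$. We call $n(\cdot,\cdot)$ the allocation. For $1\le p<\infty$, the discrepancy of a candidate mean $\phi$ is
$$d^p(\phi)=\sum_{i=1}^k\left(\frac{\sqrt{n_i}\,|\hat\mu_i-\phi(X_i)|}{\hat\sigma_i}\right)^p.$$
Given the design, the law of $d^p(\mu)$ is known. Fix $\alpha\in(0,1)$ and let $D_\alpha$ be the $1-\alpha$ quantile of this law. Write $\M_\lambda$ for the functions with Lipschitz constant at most $\lambda$. Then
$$\hat\lambda_\alpha=\inf\Big\{\lambda\ge0:\ \inf_{\phi\in\M_\lambda}d^p(\phi)\le D_\alpha\Big\}$$
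is a $1-\alpha$ lower confidence bound for $\lambda^\star$. Following Keslin \cite{keslin}, we use consistency in a one-sided sense. The bound is \emph{consistent at $\mu$} if
$$\lim_{k\to\infty}\PP\Big(\inf_{\phi\in\M_\lambda}d^p(\phi)>D_\alpha\Big)=1\qquad\text{for all }0\le\lambda<\lambda^\star.$$
When $\lambda^\star$ is known, the same discrepancy gives a feasibility check for the constraint $\mu(x_0)\ge c$. It discards $x_0$ if $\inf\{d^p(\phi):\phi\in\M_{\lambda^\star},\ \phi(x_0)\ge c\}>D_\alpha$. The check is \emph{consistent at $\mu$} if, whenever $\mu(x_0)<c$, it discards $x_0$ with probability tending to one.

Procedures of this kind come from Plumlee and Nelson \cite{plumlee} and Eckman et al.\ \cite{eckman}, and Keslin et al.\ \cite{kan} developed them for an estimated Lipschitz constant. Minimizing a functional over a confidence set is an older idea (see, e.g., Donoho \cite{donoho}). The closest work is \cite{keslin}, which considers $p=1$ and $k\to\infty$. It assumes a compact space, variances bounded away from zero and infinity, and at least four replications per point. It also assumes that $n(k,\cdot)$ is Lipschitz with a constant that does not depend on $k$. This last assumption keeps the differences between replication counts bounded. On a connected space it makes the counts equal, since they are integers. It therefore excludes the natural practice of spending much more effort on a promising region.

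We determine how far this restriction can be relaxed. The obstacle is that the cutoff allows for noise at every design point. Where replications are plentiful, a Lipschitz function can pass through the sample means, and the allowance it saves can be spent on misfit elsewhere. Under the assumptions listed in Section 2, we prove the following.
\begin{itemize}
\item One explicit condition on the allocation is necessary and sufficient for consistency at every Lipschitz mean, both for the bound and for the feasibility check. When it fails, no valid cutoff chosen without the outputs repairs the bound (Theorem \ref{thm:main}).
\item On general compact spaces, the Lipschitz constant of $n(k,\cdot)$ cannot be allowed to grow at any rate. On regular $m$-dimensional spaces, with variances bounded away from zero and infinity, the sharp limit on differences between counts is $o(k^{2/m})$ (Corollary \ref{cor:spread}).
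\item For $p=1$ and $\mu(x)=-x^2$ on $[-1,1]$, adding replications near the maximizer turns a consistent bound into one that converges to $\lambda^\star/4$ (Proposition \ref{prop:example}).
\item Our requirement $n>p+1$ cannot be lowered. For $p=1$, the minimum of four replications in \cite{keslin} can become three but not two (Proposition \ref{prop:two}).
\item If $\sqrt n$ is replaced by $n^\beta$ in the discrepancy, the bound is consistent under every allocation exactly when $0\le\beta<1/2$ (Theorem \ref{thm:weights}).
\end{itemize}
The ability of large function classes to fit noise is well known in estimation (Birg\'e and Massart \cite{birge}). Peng \cite{peng} and Wang \cite{wang} use local tent perturbations to prove lower bounds for Lipschitz least squares, and Lemma \ref{lem:mask} uses tents of the same kind. Their results concern rates of estimation. Here unequal precision removes the power of a test against a fixed alternative.

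\section{Consistency Proofs}
Let $B(x,t)$ be the open ball with center $x$ and radius $t>0$. We make the following assumptions, except that Proposition \ref{prop:two} drops the fourth.

\medskip
1. Distribution: Given the design, all replications are independent and normal, and $\sigma:\X\to(0,\infty)$ is measurable.

2. Covariate Space: $\X$ is separable and has no isolated points.

3. Design: The $X_i$ are i.i.d.\ from $\pi$, and every ball has positive $\pi$-measure. Each $n(k,\cdot)$ is a nonrandom measurable function.

4. Minimum Replication Count: $n(k,x)\ge n_0$, where $n_0$ is the smallest integer larger than $p+1$.
\medskip

Compactness and bounds on $\sigma$ are not needed. The absence of isolated points is used only to prove inconsistency.

Let $\tau_k(x)=\sigma(x)/\sqrt{n(k,x)}$ be the standard error at $x$. For $r>0$ and a ball $B$, define
$$I_k(r)=\int_\X\exp\big\{-k\,\pi\big(B(x,r\tau_k(x))\big)\big\}\,d\pi(x),\qquad
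H_k(B)=\int_B\min\{\tau_k(x)^{-p},k\}\,d\pi(x).$$
The first quantity measures how often a design point has no neighbor within $r$ standard errors. The second measures the precision available in $B$.

Call a cutoff \emph{valid} if it depends only on $\lambda$, the design and the counts $n_i$, and if the resulting test of $\M_\lambda$ has level $\alpha$, given the design, whenever $\mu$ and $\sigma$ are constant. The cutoff $D_\alpha$ is valid.

\begin{theorem}\label{thm:main}
Fix $\X$, $\pi$, $\sigma$ and an allocation satisfying Assumptions 1--4. The following are equivalent.
\begin{enumerate}
\item[(i)] The bound is consistent at every Lipschitz $\mu$.
\item[(ii)] The feasibility check is consistent at every Lipschitz $\mu$.
\item[(iii)] $I_k(r)/H_k(B)\to0$ for every $r>0$ and every ball $B$.
\end{enumerate}
If (iii) fails, then for all $0<\lambda<\Lambda$ and $\epsilon>0$ there is a fixed $\mu$ with $\lambda^\star=\Lambda$ such that
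\begin{equation}\label{eq:fail}
\limsup_{k\to\infty}\PP(\hat\lambda_\alpha\le\lambda)\ge1-\epsilon.
\end{equation}
This inequality remains true when $D_\alpha$ is replaced by any valid cutoff.
\end{theorem}

The proof uses four lemmas. The first locates the cutoff, and the second limits how much noise a Lipschitz function can fit. The third gives two conditions under which misfit is detected. The fourth constructs misfit that goes undetected.

For later use, we allow coefficients $\theta_i\in(0,1]$ that depend on $k$ and $n_i$. Theorem \ref{thm:main} is the case $\theta_i=1$. Put
$$\tau_i=\tau_k(X_i),\qquad Z_i=\frac{\hat\mu_i-\mu(X_i)}{\tau_i},\qquad W_i=\frac{\sigma(X_i)}{\hat\sigma_i},\qquad V_i=W_i^p|Z_i|^p.$$
Given the design, all the $Z_i$ and $W_i$ are independent, with $Z_i\sim N(0,1)$ and $(n_i-1)W_i^{-2}\sim\chi^2_{n_i-1}$. Markov's inequality gives $\PP(W_i\ge1/2\mid\mathcal{D}_k)\ge3/4$. The discrepancy becomes
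$$d(\phi)=\sum_{i=1}^k\theta_iW_i^p\left|Z_i-\frac{(\phi-\mu)(X_i)}{\tau_i}\right|^p,\qquad T=d(\mu)=\sum_{i=1}^k\theta_iV_i,$$
and $D_\alpha$ is the conditional $1-\alpha$ quantile of $T$. We write $\ED$ for expectation given the design, and $C$ for constants that depend only on $p$ and $\alpha$. Fix $q\in(1,2]$ with $pq<n_0-1$.

\begin{lemma}\label{lem:cutoff}
Location of the Cutoff: We have $\ED W_i^{pq}\le C$ and
$$\ED|T-\ED T|\le Ck^{1/q},\qquad |D_\alpha-\ED T|\le Ck^{1/q}.$$
In particular, $T=O_{\PP}(k)$ and $T-D_\alpha=o_{\PP}(k)$.
\end{lemma}
\begin{proof}
With $\nu=n_i-1>pq$, we have $\ED W_i^{pq}=(\nu/2)^{pq/2}\,\Gamma((\nu-pq)/2)/\Gamma(\nu/2)$. This is finite and tends to one as $\nu\to\infty$, so it is bounded. Hence $\ED V_i^q\le C$. By symmetrization and Jensen's inequality,
$$\ED|T-\ED T|\le2\,\ED\Big(\sum_iV_i^2\Big)^{1/2}\le2\Big(\sum_i\ED V_i^q\Big)^{1/q}\le Ck^{1/q}.$$
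The event $|T-\ED T|\ge|D_\alpha-\ED T|$ has conditional probability at least $\min(\alpha,1-\alpha)$. Markov's inequality now gives the bound on $D_\alpha$.
\end{proof}

Let $[b]_z=\max\{-|z|,\min(b,|z|)\}$, and define
$$G(L)=p\sup_{g\in\M_L}\sum_{i=1}^k\theta_i\sgn(Z_i)\,W_i^p|Z_i|^{p-1}\big[g(X_i)/\tau_i\big]_{Z_i}.$$
Note that $0\le G(L)\le pT$. Let $U(r,\ell)$ be the set of $i$ for which $B(X_i,r\tau_i)$ contains fewer than $\ell$ design points, counted with multiplicity.

\begin{lemma}\label{lem:fit}
A Bound on Noise Fitting: If $g=\phi-\mu\in\M_L$, then
\begin{equation}\label{eq:split}
d(\phi)\ge T-G(L)+\sum_{i=1}^k\theta_iW_i^p\big(|g(X_i)|/\tau_i-|Z_i|\big)_+^p.
\end{equation}
Moreover, for every $r>0$ and integer $\ell\ge1$,
\begin{equation}\label{eq:gain}
\ED G(L)\le C\Big(\sum_{i\in U(r,\ell)}\theta_i+Lrk+k\,\ell^{1/q-1}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:split} follows by summation from
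$$|z-b|^p\ge|z|^p-p\sgn(z)|z|^{p-1}[b]_z+(|b|-|z|)_+^p.$$
To check this, assume by symmetry that $z>0$. For $|b|\le z$ it is the tangent line inequality for a convex function. For $b>z$ the right side equals $(b-z)^p-(p-1)z^p$. For $b<-z$, put $u=|b|-z$. The left side is then $(u+2z)^p\ge u^p+2^pz^p\ge u^p+(1+p)z^p$, as required.

We turn to \eqref{eq:gain}. The indices in $U=U(r,\ell)$ contribute at most $p\sum_{i\in U}\theta_iV_i$ to $G(L)$. We group the other indices by a Vitali covering argument. Visit them in order of increasing $\tau_i$, and retain $i$ if $B(X_i,r\tau_i)$ is disjoint from the balls retained earlier. Each retained ball holds at least $\ell$ design points, so at most $k/\ell$ indices are retained. Every $i\notin U$ has a retained index $j(i)$, possibly itself, whose ball meets its own and has no larger radius. Thus $s(X_i,X_{j(i)})<2r\tau_i$. Replacing $g(X_i)$ by $g(X_{j(i)})$ changes the $i$th summand by at most $2LrW_i^p|Z_i|^{p-1}$. These changes contribute at most $CLrk$ in expectation.

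Now fix a group $A=\{i\notin U:j(i)=j\}$ and put $u=g(X_j)$. After the replacement, the sum over $A$ is
$$\sgn(u)\sum_{i\in A}\sgn(Z_i)\,\theta_iV_i\,\min\Big\{1,\frac{|u|}{\tau_i|Z_i|}\Big\}.$$
Order $A$ by increasing $\tau_i|Z_i|$. For every $u$, the last factors form a nonincreasing sequence in $[0,1]$. By summation by parts, the display is at most the largest absolute partial sum of the terms $\sgn(Z_i)\theta_iV_i$. Conditional on the design and on all $|Z_i|$ and $W_i$, the order is fixed and the signs are independent and symmetric. Doob's inequality therefore bounds the conditional mean of this maximum by $2(\sum_{i\in A}V_i^2)^{1/2}$. As in Lemma \ref{lem:cutoff}, the latter has mean at most $C|A|^{1/q}$. Finally, H\"older's inequality gives $\sum_A|A|^{1/q}\le(k/\ell)^{1-1/q}k^{1/q}=k\,\ell^{1/q-1}$.
\end{proof}

\begin{lemma}\label{lem:detect}
Detection of Misfit: Let $L,\eta>0$ and let $B_1,B_2$ be balls. Suppose that every $\phi$ in a class $\mathcal F$ satisfies $\phi-\mu\in\M_L$, and satisfies $|\phi-\mu|\ge\eta$ throughout at least one of the two balls. Then $\PP(\inf_{\phi\in\mathcal F}d(\phi)>D_\alpha)\to1$ along any sequence of $k$ on which one of the following holds.
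\begin{enumerate}
\item[(a)] $\theta_in_i^{p/2}\ge w_0$ for a constant $w_0>0$, and $\E\sum_{i\in U(r,\ell)}\theta_i=o(k)$ for all $r$ and $\ell$.
\item[(b)] All $\theta_i=1$, and both $H_k(B_1)$ and $H_k(B_2)$ tend to infinity.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S_j=\sum_{i:X_i\in B_j}\theta_iW_i^p(\eta/\tau_i-|Z_i|)_+^p$. By \eqref{eq:split} and Lemma \ref{lem:cutoff},
\begin{equation}\label{eq:margin}
\inf_{\phi\in\mathcal F}d(\phi)-D_\alpha\ge\min(S_1,S_2)-G(L)+o_{\PP}(k).
\end{equation}

Assume (a). In \eqref{eq:gain}, let $k\to\infty$, and then let $r\to0$ and $\ell\to\infty$. This gives $\E G(L)=o(k)$. Choose $\sigma_0$ such that $\pi(B_j\cap\{\sigma\le\sigma_0\})>0$ for $j=1,2$. The events
$$\{X_i\in B_j,\ \sigma(X_i)\le\sigma_0,\ W_i\ge1/2,\ |Z_i|\le\eta/(2\sigma_0)\}$$
are independent over $i$, with probabilities bounded away from zero. On such an event, the $i$th term of $S_j$ is at least $\theta_i(\eta/(4\tau_i))^p\ge w_0(\eta/(4\sigma_0))^p$. Hence $\min(S_1,S_2)/k$ exceeds a positive constant with probability tending to one, and \eqref{eq:margin} gives the result.

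Assume (b), and put
$$A_i=\min(\tau_i^{-p},k)\,\mathbf 1\{X_i\in B_j,\ W_i\ge1/2,\ |Z_i|\le1\}.$$
These variables are independent, lie in $[0,k]$, and have mean at least $H_k(B_j)/2$. The variance of their sum is at most $k$ times its mean. Chebyshev's inequality gives $\PP(\sum_iA_i<kH_k(B_j)/4)\le8/H_k(B_j)$. Since $(b-1)_+^p\ge(b/2)^p-1$ for $b\ge0$, we have $S_j\ge(\eta/4)^p\sum_iA_i-k$. Therefore $S_j/k\to\infty$ in probability, while $G(L)\le pT=O_{\PP}(k)$. Again \eqref{eq:margin} gives the result.
\end{proof}

\begin{lemma}\label{lem:mask}
Masking of Misfit: Suppose there are positive constants $r,M,K,\kappa,\theta_0$, a ball $B$ and measurable sets $E_k$ such that, along a subsequence,
$$H_k(B)\le K,\qquad\pi(E_k)\ge\kappa,\qquad k\,\pi\big(B(x,r\tau_k(x))\big)\le M\quad\text{for }x\in E_k,$$
and $\theta_i\ge\theta_0$ whenever $X_i\in E_k$. For every $\lambda>0$ there is $\gamma>0$ with the following property. For all $\Lambda,\epsilon>0$, there are a point $x_0$ and a mean $\mu$, with $\lambda^\star=\Lambda$ and $\mu(x_0)<0$, such that
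$$\limsup_{k\to\infty}\PP\big(d(g)\le T-\gamma k\text{ for some nonnegative }g\in\M_\lambda\big)\ge1-\epsilon.$$
\end{lemma}
\begin{proof}
All limits are taken along the subsequence. The law of $(X_i,Z_i,W_i)_{i\le k}$ does not depend on $\mu$, so we may construct $g$ first.

We begin by finding many isolated design points. Let $J$ be the set of $i$ such that $X_i\in E_k$ and $X_j\notin B(X_i,r\tau_i/2)$ for all $j\ne i$. Put $h(x)=\pi(B(x,r\tau_k(x)/2))$. For $k>M$,
$$\PP(1\in J)=\int_{E_k}(1-h)^{k-1}\,d\pi\ge\kappa(1-M/k)^{k-1}.$$
If $B(X_1,r\tau_1/2)$ meets $B(X_2,r\tau_2/2)$, then $X_2\in B(X_1,r\tau_1)$ or $X_1\in B(X_2,r\tau_2)$. The probability that this happens with $X_1,X_2\in E_k$ is at most $2M/k$. If the two smaller balls are disjoint, the other design points avoid both with conditional probability
$$(1-h(X_1)-h(X_2))^{k-2}\le(1-h(X_1))^{k-2}(1-h(X_2))^{k-2}.$$
Hence $\PP(1,2\in J)\le2M/k+(1-M/k)^{-2}\,\PP(1\in J)^2$, and $|J|/k$ has variance $O(1/k)$. It follows that $|J|\ge\kappa e^{-M}k/2$ with probability tending to one.

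Next we fit part of the noise at these points. Put $b=\lambda r/2$ and
$$g(x)=\max_{i\in J}\Big(\tau_i\min\{(Z_i)_+,b\}-\lambda s(x,X_i)\Big)_+,$$
with $g=0$ if $J$ is empty. Then $g\ge0$ and $g\in\M_\lambda$. The $i$th tent vanishes outside $B(X_i,r\tau_i/2)$, and hence at every other design point. Thus $g(X_i)/\tau_i$ equals $\min\{(Z_i)_+,b\}$ for $i\in J$ and equals zero otherwise. Let
$$T'=\sum_{i=1}^k\theta_iW_i^p|Z_i-g(X_i)/\tau_i|^p.$$
No term of $T'$ exceeds the corresponding term of $T$. Each $i\in J$ with $Z_i\ge b$ and $W_i\ge1/2$ lowers its term by at least $\theta_0(b/2)^p$. Given the design, these events are independent, with probabilities bounded away from zero. There is therefore $\gamma>0$ such that $\PP(T'\le T-2\gamma k)\to1$.

Finally we choose $\mu$. Fix an integer $N$. Because $\X$ has no isolated points, $B$ contains $N$ disjoint balls of some radius $\delta\le1/\Lambda$. One of them, $B_0=B(x_0,\delta)$, satisfies
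$$\pi(B_0)+H_k(B_0)\le(1+K)/N$$
for infinitely many $k$ in the subsequence. Set $\mu(x)=-\Lambda(\delta-s(x,x_0))_+$. Its Lipschitz constant is exactly $\Lambda$, because $x_0$ is not isolated. Since $|\mu|\le1$ and $\mu$ vanishes outside $B_0$,
$$d(g)\le T'+R,\qquad R=2^p\sum_{i:X_i\in B_0}W_i^p\big(|Z_i|^p+\tau_i^{-p}\big).$$
By the union bound, the probability that $\tau_i^{-p}>k$ for some $X_i\in B_0$ is at most $H_k(B_0)$. Outside this event we may replace $\tau_i^{-p}$ by $\min(\tau_i^{-p},k)$ in $R$. Markov's inequality then gives, for infinitely many $k$ in the subsequence,
$$\PP(R>\gamma k)\le H_k(B_0)+\frac{C}{\gamma}\big(\pi(B_0)+H_k(B_0)\big)\le\Big(1+\frac C\gamma\Big)\frac{1+K}{N}.$$
The right side is below $\epsilon$ when $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (iii), and put $L=2\lambda^\star+1$. For $\lambda<\lambda^\star$, choose $u,v\in\X$ such that
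$$4\eta:=\mu(u)-\mu(v)-\lambda s(u,v)>0.$$
If $\phi\in\M_\lambda$, then $g=\phi-\mu$ lies in $\M_L$ and $g(v)-g(u)\ge4\eta$. Hence $|g|\ge\eta$ throughout $B_1=B(u,\eta/L)$ or throughout $B_2=B(v,\eta/L)$. For the feasibility check, take $2\eta=c-\mu(x_0)$ and $B_1=B_2=B(x_0,\eta/L)$. In both cases we are in the setting of Lemma \ref{lem:detect}.

Every subsequence has a further subsequence on which either both $H_k(B_j)$ diverge or one of them is bounded. In the first case, condition (b) of that lemma holds. In the second, (iii) gives $I_k(r)\to0$ for all $r$, so $k\pi(B(X_1,r\tau_1))\to\infty$ in probability. Given $X_1$, the number of other design points in this ball is binomial. Hence $\PP(1\in U(r,\ell))\to0$ for all $r$ and $\ell$, and condition (a) holds. This proves (i) and (ii).

Now suppose that (iii) fails, so that $I_k(r)\ge c_0H_k(B)$ along a subsequence for some $r$, $B$ and $c_0>0$. Since $I_k(r)\le1$, we have $H_k(B)\le1/c_0$. Also,
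$$I_k(r)\ge2\kappa:=c_0\int_B\min(\sigma^{-p},1)\,d\pi>0.$$
Let $E_k=\{x:k\pi(B(x,r\tau_k(x)))\le\log(1/\kappa)\}$. Then $I_k(r)\le\pi(E_k)+\kappa$, so $\pi(E_k)\ge\kappa$ and Lemma \ref{lem:mask} applies. By Lemma \ref{lem:cutoff}, $T-\gamma k\le D_\alpha$ with probability tending to one. Taking $\Lambda>\lambda$ proves \eqref{eq:fail}, so (i) fails. Taking $\Lambda=\lambda$ and $c=0$ shows that (ii) fails.

It remains to treat a valid cutoff $D$. Fix $\lambda$ and the design. Take $\mu=0$, and take $\sigma$ constant and so large that every ball $B(X_i,\tau_i/k)$ contains the whole design. Lemmas \ref{lem:cutoff} and \ref{lem:fit}, with $r=1/k$ and $\ell=k$, give
$$\ED\Big(\ED T-\inf_{\phi\in\M_\lambda}d(\phi)\Big)_+\le C(1+\lambda)k^{1/q}.$$
The infimum is at most $D$ with conditional probability at least $1-\alpha$. By Markov's inequality, $D\ge\ED T-C(1+\lambda)k^{1/q}$. Neither side of this inequality depends on $\mu$ or $\sigma$. Thus $T-\gamma k\le D$ with probability tending to one in the original model, and \eqref{eq:fail} follows as before.
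\end{proof}

\section{Sharpness and Reweighting Proofs}
We first apply Theorem \ref{thm:main} to the allocation assumption of \cite{keslin}. Let $L_k$ be a nondecreasing sequence of positive integers. An allocation has \emph{spread at most $L_k$} if $|n(k,x)-n(k,x')|\le L_k$ for all $k$, $x$ and $x'$. The allocations in \cite{keslin} have bounded spread.

\begin{corollary}\label{cor:spread}
Under Assumptions 1--4, the following hold.
\begin{enumerate}
\item[(a)] Every allocation with bounded spread satisfies (iii).
\item[(b)] If $L_k\to\infty$, then (iii) fails on some compact space, with $\sigma=1$, for an allocation that is nondecreasing in $k$, is $L_k$-Lipschitz in $x$, and has spread at most $L_k$. Its smallest count can be any fixed $n_1\ge n_0$.
\item[(c)] Suppose $0<\underline\sigma\le\sigma\le\overline\sigma<\infty$, and $c_1t^m\le\pi(B(x,t))\le c_2t^m$ for all $x$ and all $t\in(0,1]$, where $c_1,c_2,m>0$. Then every allocation with spread at most $L_k$ satisfies (iii) if and only if $L_k=o(k^{2/m})$.
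\end{enumerate}
\end{corollary}
\begin{proof}
Recall that $I_k(r)\le1$ and that $H_k(B)$ is bounded away from zero. On a subsequence where $\inf_xn(k,x)\to\infty$, Fatou's lemma gives $H_k(B)\to\infty$. To prove (iii), it is therefore enough to show that $I_k(r)\to0$ on subsequences where $\inf_xn(k,x)$ is bounded.

In (a), all counts on such a subsequence are at most some $N$. Then $B(x,r\tau_k(x))$ contains the fixed ball $B(x,r\sigma(x)/\sqrt N)$, and $I_k(r)\to0$ by dominated convergence. In (c), if $L_k=o(k^{2/m})$, then $N_k=\sup_xn(k,x)=o(k^{2/m})$ on such a subsequence. Thus, uniformly in $x$,
$$k\pi\big(B(x,r\tau_k(x))\big)\ge c_1k\min\{1,r\underline\sigma/\sqrt{N_k}\}^m\to\infty.$$

For the converse in (c), choose a ball $B$ with $\pi(B)<1$. Allocate $n_0$ replications on $B$ and $n_0+L_k$ elsewhere. Then $H_k(B)$ is bounded. On a subsequence where $L_k/k^{2/m}$ is bounded away from zero, $k\pi(B(x,\tau_k(x)))$ is uniformly bounded for $x\notin B$. Hence $I_k(1)$ does not tend to zero.

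For (b), let $\X=\{0,1\}^{\mathbb N}$ and let $\pi$ be the law of independent fair bits. Put $s(x,y)=\delta_j$ if $x$ and $y$ first differ at position $j$, where $\delta_1=1$ and $\delta_j=(L_{2^{j-1}})^{-1/2}$ for $j\ge2$. The $\delta_j$ are nonincreasing and tend to zero, so $s$ is a metric for the product topology. Take $n(k,x)=n_1+L_kx_1$. If $x_1=1$, then $\tau_k(x)<L_k^{-1/2}$, so $\delta_j<\tau_k(x)$ forces $2^{j-1}>k$. Therefore $\pi(B(x,\tau_k(x)))\le1/k$, and $I_k(1)\ge1/(2e)$. On the other hand, $H_k(B)\le n_1^{p/2}$ for any ball $B\subset\{x_1=0\}$.
\end{proof}

The mean in Lemma \ref{lem:mask} is a narrow tent. The next example shows that inconsistency also occurs for a smooth concave mean. By Corollary \ref{cor:spread}(a), discarding all but four replications at each point would restore consistency.

\begin{proposition}\label{prop:example}
Let $p=1$, let $\pi$ be uniform on $[-1,1]$, and let $\sigma=1$ and $\mu(x)=-x^2$, so that $\lambda^\star=2$. Allocate $N_k\ge4$ replications on $A=[-1/4,1/4]$ and four elsewhere, where $N_k/k^2\to\infty$. Then $\hat\lambda_\alpha\to1/2$ in probability.
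\end{proposition}
\begin{proof}
For $\lambda<1/2$, the points $u,v$ in the proof of Theorem \ref{thm:main} can be chosen in $A$. Lemma \ref{lem:detect}(b) then gives $\PP(\hat\lambda_\alpha\ge\lambda)\to1$.

For the other direction, fix $\epsilon>0$. Let $\phi_0=\mu$ on $A$ and $\phi_0(x)=1/16-|x|/2$ elsewhere. Then $\phi_0\in\M_{1/2}$ and $(\phi_0-\mu)(x)=(|x|-1/4)_+^2$. Let $\rho_i=\min_{j\ne i}|X_i-X_j|$. Set $g(X_i)=\tau_iZ_i$ if $X_i\in A$ and $\tau_i|Z_i|\le\epsilon\rho_i/2$, and set $g(X_i)=0$ otherwise. These values are $\epsilon$-Lipschitz on the design, so they extend to some $g\in\M_\epsilon$. Put $\phi=\phi_0+g\in\M_{1/2+\epsilon}$.

Since $\PP(\rho_i<t\mid X_i)\le kt$, the points in $A$ contribute at most $Ck^2/(\epsilon\sqrt{N_k})=o(k)$ to $\E d(\phi)$. They contribute $ak/4+o_{\PP}(k)$ to $T$, where $a=\E|Z_1|$. The number $a$ is also twice the standard normal density at zero, so for $b\ge0$,
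$$\E|Z_1-b|-\E|Z_1|=\int_0^b\PP(|Z_1|\le t)\,dt\le ab^2/2.$$
Outside $A$ we have $\tau_i=1/2$ and $\ED W_i=\sqrt3\,a<3/2$. By the law of large numbers, these points contribute to $d(\phi)-T$ at most
$$k\cdot\frac32\cdot\frac a2\int_0^{3/4}4t^4\,dt+o_{\PP}(k)\le\frac{ak}{6}+o_{\PP}(k).$$
Hence $d(\phi)\le T-ak/12+o_{\PP}(k)$, and Lemma \ref{lem:cutoff} gives $\PP(\hat\lambda_\alpha\le1/2+\epsilon)\to1$.
\end{proof}

Next we show that Assumption 4 cannot be lowered, even for a bounded Lipschitz allocation. For a random variable $\xi$, let $Q(\xi,h)=\sup_y\PP(y\le\xi\le y+h)$. The Kolmogorov--Rogozin inequality \cite{rogozin} states that, for independent $\xi_i$, every $h>0$ and an absolute constant $C$,
$$Q\Big(\sum_i\xi_i,h\Big)\le C\Big(\sum_i\big(1-Q(\xi_i,h)\big)\Big)^{-1/2}.$$

\begin{proposition}\label{prop:two}
Let $\pi$ be uniform on $[0,1]\cup[2,3]$ and let $\sigma=1$. Allocate $n_1$ replications on $[0,1]$, where $2\le n_1\le p+1$, and $n_0$ on $[2,3]$. For every $\epsilon>0$ there is a mean with $\lambda^\star=1$ such that $\liminf_k\PP(\hat\lambda_\alpha=0)\ge1-\alpha-\epsilon$.
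\end{proposition}
\begin{proof}
Take $\mu(x)=(x-3+\delta)_+$ with $0<\delta<1$. Then $d(0)\le T+R$, where $R$ is the part of $d(0)$ coming from $(3-\delta,3]$, and $\E R\le C\delta k$.

Condition on the design. For $X_i\in[0,1]$, the variable $V_i$ is the $p$th absolute power of a $t$ variable with $n_1-1\le p$ degrees of freedom. Its density is decreasing, so for $h\ge1$,
$$1-Q(V_i,h)=\PP(V_i>h)\ge C^{-1}h^{-(n_1-1)/p}\ge(Ch)^{-1}.$$
With probability tending to one there are at least $k/3$ such points. In that case $Q(T,tk)\le C\sqrt t$ for fixed $t>0$ and $k\ge1/t$. Averaging over the design,
$$\PP(d(0)\le D_\alpha)\ge\PP(T\le D_\alpha-tk)-\PP(R>tk)\ge1-\alpha-C\sqrt t-C\delta/t-o(1).$$
Take $t=\sqrt\delta$ and $\delta$ small.
\end{proof}

Although no valid cutoff removes the dependence on the allocation, a change of weights does. For a positive function $w$ on the integers $n\ge n_0$, define
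$$d^p_w(\phi)=\sum_{i=1}^k\left(\frac{w(n_i)\,|\hat\mu_i-\phi(X_i)|}{\hat\sigma_i}\right)^p.$$
The conditional law of $d^p_w(\mu)$ is still known. With its $1-\alpha$ quantile as the cutoff, the bound and the feasibility check keep their finite-sample levels.

\begin{theorem}\label{thm:weights}
Suppose that $\inf_nw(n)>0$ and $w(n)/\sqrt n\to0$. Then, under Assumptions 1--4, the bound and the feasibility check based on $d^p_w$ are consistent at every Lipschitz mean, for every allocation. If either condition on $w$ fails, the bound is inconsistent for some allocation and some Lipschitz mean, with $\pi$ uniform on $[0,1]$ and $\sigma=1$.
\end{theorem}
\begin{proof}
Put $\theta(n)=(w(n)/\sqrt n)^p$, so that $d^p_w$ has coefficients $\theta_i=\theta(n_i)$. Multiplying all coefficients by a common positive number changes neither procedure.

Suppose both conditions hold, and rescale $w$ so that $\theta\le1$. Then $\theta_in_i^{p/2}=w(n_i)^p$ is bounded away from zero. For every $N$,
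$$\frac1k\,\E\sum_{i\in U(r,\ell)}\theta_i\le\sup_{n>N}\theta(n)+\PP\Big(B\big(X_1,r\sigma(X_1)/\sqrt N\big)\text{ contains fewer than }\ell\text{ design points}\Big).$$
The probability tends to zero as $k\to\infty$, and the supremum tends to zero as $N\to\infty$. Lemma \ref{lem:detect}(a), with the balls from the proof of Theorem \ref{thm:main}, gives consistency of both procedures.

Suppose that $\theta(n)$ does not tend to zero. Choose $N_k\ge k^2$ with $\theta(N_k)$ bounded away from zero. Allocate $N_k$ replications on $E_k=[0,1/2]$ and $n_0$ elsewhere, and divide the coefficients by $\max\{\theta(N_k),\theta(n_0)\}$. They are now at most one, and bounded away from zero on $E_k$. Lemma \ref{lem:mask} applies with $r=1$, $M=2$ and $B=(1/2,1)$. Together with Lemma \ref{lem:cutoff}, it gives a mean at which the bound is inconsistent.

Finally, suppose that $\inf_nw(n)=0$. Choose $N_k$ with $w(N_k)^p\le k^{-2}$. Allocate $N_k$ replications on $(1/2,1]$ and $n_0$ elsewhere, and take $\mu(x)=(x-1/2)_+$. Then $d^p_w(0)\le d^p_w(\mu)+R$, where $R$ is the part of $d^p_w(0)$ coming from $(1/2,1]$, and $\E R\le Ckw(N_k)^p\le C/k$. Except with probability $2^{-k}$, some design point lies in $[0,1/2]$. Given such a design, $d^p_w(\mu)$ has an independent summand $\xi$ with a fixed continuous law. Adding independent variables cannot increase $Q$, so
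$$\PP(\hat\lambda_\alpha=0)\ge1-\alpha-Q(\xi,k^{-1/2})-2^{-k}-\PP(R>k^{-1/2})\longrightarrow1-\alpha.$$
Since $\lambda^\star=1$, the bound is inconsistent.
\end{proof}

\end{document}
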